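# Solving Simple Stochastic, Parity, Mean Payoff and Discounted Games with Private Moves Requires $n^{3/2-o(1)}$ Bits of Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each player of a game on a graph knows only which of his own edges are available. We ask how many bits the players must exchange in order to determine the winner. In a game with $n$ vertices, $O(n\log n)$ bits suffice to write down a solution and verify it. We show that finding one can require $n^{3/2-o(1)}$ bits, even with randomization and unlimited computing power. More generally, for games with at most $n_e$ possible edges, where $n\le n_e\le n^{3/2}$, the worst-case cost is $n_e^{1-o(1)}$. In this range it is therefore nearly optimal for one player to disclose all of his moves. The bounds hold for halting Simple Stochastic Games, Parity Games with $O(\log n)$ colors, Mean Payoff Games and Discounted Payoff Games. It follows that these games polynomially separate randomized communication complexity from the logarithm of the partition number.

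**Key Words.** Simple stochastic games, Parity games, Discrete LP-type problems, Communication complexity.

## 1. Introduction

Halman [H] showed that Simple Stochastic Games are LP-type problems whose constraints are the edges of one player. In his concluding section he gave a two-sided formulation. It is a function $\mu(S',D')$ of a set $S'$ of edges of the maximizer and a set $D'$ of edges of the minimizer, and its bases are pairs of strategies. In this paper we give the two arguments of this function to the two players. *If each player knows only his own moves, can they solve the game by exchanging little more than a basis?*

We consider four kinds of games. In each, a token moves on a directed graph from a given start vertex. Player 1 moves it at the *max* vertices and player 0 at the *min* vertices.

A *Simple Stochastic Game* (SSG) also has *average* vertices, where the move is random, a 0-sink and a 1-sink. We call player 1 the winner if he can reach the 1-sink with probability greater than $\frac12$. In a *Parity Game* (PG) the vertices have positive integer colors, and player 1 is the winner if he can force the largest color seen infinitely often to be odd. In a *Mean Payoff Game* (MPG) or a *Discounted Payoff Game* (DPG) the edges have weights, and player 1 is the winner if he can force a positive long-run average or a positive discounted sum, respectively.

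Fix a publicly known game $G$ with $n$ vertices and $n_e$ edges. Each player is told privately which of his edges he may use. The players then follow a protocol to determine the winner of the resulting sub-game. They can do so with $n_e+1$ bits, by having one of them disclose everything.

There are reasons to expect that about $n$ bits suffice. A pair of strategies takes $O(n\log n)$ bits to write down, and each player can check its optimality against his own edges. In a halting SSG this certificate is even unique once ties are broken (Observation 2.2). Moreover, bipartite matching, which also has short certificates for both answers, has an $O(n\log^2 n)$-bit protocol [BBE+]. We show that this expectation is false.

**THEOREM 1.1.** *For every $\varepsilon>0$ there is an $n_0$ such that the following holds for all integers $n\ge n_0$ and $n\le n_e\le n^{3/2}$. There is a PG with at most $n$ vertices, at most $n_e$ edges and $O(\log n)$ colors, for which every randomized protocol that determines the winner with error at most $\frac13$ uses at least $n_e^{1-\varepsilon}$ bits in the worst case. The same bound holds for an MPG, a DPG, and an SSG that halts with probability 1, each with at most $n$ vertices and $n_e$ edges.*

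To the best of our knowledge, no lower bound of the form $n^{1+\Omega(1)}$ was known for any of these games. A bound of $\Omega(n)$ is immediate from set disjointness. Table 1 summarizes the situation. We do not determine the complexity of games with more than $n^{3/2}$ edges.

**Table 1.** Worst-case number of bits needed to determine the winner.

| Number of edges | Trivial upper bound | Lower bound from disjointness | Our lower bound |
|---|---|---|---|
| $n\le n_e\le n^{3/2}$ | $n_e+1$ | $\Omega(n)$ | $n_e^{1-o(1)}$ |
| $n_e>n^{3/2}$ | $n_e+1$ | $\Omega(n)$ | $n^{3/2-o(1)}$ |

Recent preprints report polynomial time algorithms for these games (see [Cm] and the account in [ACIT]). Our bound concerns information rather than time, and is unaffected by them. The communication needed to reach an equilibrium has been studied for non-zero-sum games with private payoffs [HM], [BR]. Communication arguments have also given lower bounds for symbolic graph algorithms [CDHL] and for separating automata for PGs [KV].

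The work closest to ours concerns the *partition number*, the least number of monochromatic rectangles into which a two-party function can be partitioned. Our functions have partition number at most $n^n$, so Theorem 1.1 separates communication complexity from the logarithm of this number. Polynomial separations of this kind were first proved in [GPW1] for deterministic protocols and in [GJPW] for randomized ones, and nearly quadratic separations are known [AKK], [GPW2]. Those results use functions designed for the purpose. We obtain the smaller exponent $\frac32-o(1)$, but for a classical problem.

The proof starts from a function $f$ that needs about $k^3$ queries, although every input has a certificate of size about $k^2$ (Section 3). A game that evaluates the iterate $f^L$ in the obvious way contains a copy of the game for $f^{L-1}$ for each variable of $f$. Our game contains only about $k^2$ copies. Which variable a copy represents depends on the certificate, and the certificate in turn depends on the values of the copies. The parity condition resolves this circularity in favor of the player who tells the truth (Section 4). The game has about $k^{2L}$ vertices and needs about $k^{3L}$ bits (Section 5).

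Several ingredients are borrowed. The tables of Section 3 are a variant of the pointer functions of [GPW1] and [ABB+] and the cheat sheets of [ABK], with the pointers hidden by secret sharing [Sm]. The circuit of Section 4.1 uses the induced matchings of Ruzsa and Szemerédi [RuS].

## 2. Definitions and Previous Results

We write $[k]=\{1,\dots,k\}$. Logarithms are to base 2, and graphs have no parallel edges.

### 2.1. Games and Sub-games

As in [H], let $S$ and $D$ be the sets of edges leaving the max and min vertices of $G$, respectively. If $S'\subseteq S$ and $D'\subseteq D$ retain an outgoing edge at each such vertex, they define a *sub-game* $G(S',D')$. Let $\mathrm{win}_G(S',D')\in\{0,1\}$ be its winner.

A *positional strategy* chooses one outgoing edge at each vertex of its player. An SSG *halts with probability 1*, or is *halting*, if under every pair of positional strategies a sink is reached almost surely from every vertex. Sub-games of a halting SSG are halting.

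**LEMMA 2.1** ([Sh], [EM], [EJ], [Co]). *In all four games both players have optimal positional strategies. In a halting SSG, the vector of values is the unique vector that is 0 and 1 at the respective sinks, and at each max, min or average vertex equals the maximum, minimum or weighted average of its entries at the successors.*

The next observation is the two-party form of the optimality test in [H]. A *rectangle* is a set of pairs $(S',D')$ that is a Cartesian product.

**OBSERVATION 2.2.** *If $G$ is a halting SSG with $n$ vertices, then the domain of $\mathrm{win}_G$ can be partitioned into at most $n^n$ rectangles, on each of which $\mathrm{win}_G$ is constant.*

PROOF. Order the edges. For positional strategies $\sigma,\tau$ in $G$, let $v_{\sigma,\tau}$ be the vector of probabilities of reaching the 1-sink. Let $R_{\sigma,\tau}$ consist of the pairs $(S',D')$ satisfying two conditions. At each max vertex, $\sigma$ chooses the first edge of $S'$ whose head maximizes $v_{\sigma,\tau}$. At each min vertex, $\tau$ chooses the first edge of $D'$ whose head minimizes it.

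This set is a rectangle. By Lemma 2.1, all its sub-games have value vector $v_{\sigma,\tau}$. Conversely, the value vector of a sub-game determines exactly one pair $\sigma,\tau$ by these two rules. It equals $v_{\sigma,\tau}$, by Lemma 2.1 applied to the sub-game in which only $\sigma$ and $\tau$ are available. □

The standard reductions (see [ZP]) allow us to concentrate on PGs. We need them to work for all sub-games at once.

**LEMMA 2.3.** *For every PG $G$ with $n\ge2$ vertices and $n_e$ edges there are an MPG, a DPG and a halting SSG, each with at most $2n+2$ vertices and $n_e+3n$ edges, whose functions $\mathrm{win}$ equal $\mathrm{win}_G$ up to a renaming of the edges.*

PROOF. Give every edge leaving a vertex $v$ of color $c$ the weight $\omega(v)=-(-n)^c$. Under a pair of positional strategies the play eventually repeats a simple cycle. The weight of this cycle is positive if its largest color is odd, and negative otherwise. As the discount factor $\lambda$ tends to 1, the normalized discounted payoff of the play tends to its mean payoff. There are finitely many pairs of strategies, so for some rational $\lambda<1$ the two payoffs have the same sign for every pair. By Lemma 2.1, this gives the MPG and the DPG.

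For the SSG, add two sinks and an average vertex $a_v$ for each $v$. Redirect the edges entering $v$ to $a_v$. From $a_v$ the token moves to $v$ with probability $\lambda$, to the 1-sink with probability
$$(1-\lambda)\left(\frac12+\frac{\omega(v)}{4\max_u|\omega(u)|}\right),$$
and otherwise to the 0-sink. Start at the average vertex of the old start vertex. This game is halting. Under any pair of positional strategies, the probability of reaching the 1-sink is $\frac12$ plus a positive multiple of the discounted payoff. □

### 2.2. Query and Communication Complexity

Let $\mathrm{CC}$ denote public-coin randomized communication complexity with error $\frac13$. For a partial Boolean function $h$, let $\mathrm R_\gamma(h)$ be its randomized query complexity with error $\gamma$.

A string over $\{0,1,*\}$ is *sabotaged* for $h$ if its stars can be filled in to give a 0-input of $h$, and also to give a 1-input. The *sabotage complexity* $\mathrm{RS}(h)$ is the least worst-case expected number of queries made by a randomized algorithm that finds a star in every sabotaged string.

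The composition $g\circ h$ applies $g$ to the values of $h$ on disjoint sets of variables. It is defined when all these applications of $h$ and $g$ are defined.

**LEMMA 2.4** (Theorems 12 and 19 in [BK]). *For partial Boolean functions $g,h$ and $0\le\gamma<\frac12$,*
$$\mathrm R_\gamma(h)\ge(1-2\gamma)\,\mathrm{RS}(h)\qquad\text{and}\qquad \mathrm{RS}(g\circ h)\ge \mathrm{RS}(g)\,\mathrm{RS}(h).$$

In the two-party problem $h\circ\mathrm{IP}_b$, the parties hold strings $x_z,y_z\in\{0,1\}^b$, respectively, for every variable $z$ of $h$. The value of $z$ is their inner product $\mathrm{IP}_b(x_z,y_z)$ modulo 2. Outside the domain of $h$ either answer is accepted.

**LEMMA 2.5** (Theorem 1.2 in [CFK+], for the inner product). *There is a constant $c_0$ such that if $h$ has $\nu\ge2$ variables and $b\ge c_0\log\nu$, then*
$$\mathrm{CC}(h\circ\mathrm{IP}_b)=\Omega\big(b\,(\mathrm R_{2/5}(h)-O(1))\big).$$

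We also need one fact from additive combinatorics.

**LEMMA 2.6** [B]. *For every $m$ there is a set of $m$ positive integers, each at most $m\,2^{O(\sqrt{\log m})}$, in which $s+s'=2s''$ implies $s=s'=s''$.*

## 3. A Hard Function with Few Slots

Let $k$ be a large multiple of 20, and let $q$ be a prime with $3k<q\le6k$. We regard $[3k]$ as a subset of $\mathbb F_q$.

A *table* has $k$ columns of $2k$ *cells* each. A cell contains a *mark* bit, a *payload* bit and a *symbol* of $\mathbb F_q$ written in binary. Let $\Pi$ be the set of bit *positions* of a table, so $|\Pi|=O(k^2\log k)$.

A *certificate* is a partial assignment to $\Pi$. It is specified by a column $c$, bits $a_1,\dots,a_{2k}$, and a polynomial $\varphi$ over $\mathbb F_q$ of degree less than $2k$ such that $\varphi(2k+c')\in[2k]$ for all $c'\in[k]\setminus\{c\}$. It prescribes the following.

- For each $r\in[2k]$, cell $r$ of column $c$ has mark 0, payload $a_r$ and symbol $\varphi(r)$.
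- For each $c'\ne c$, cell $\varphi(2k+c')$ of column $c'$ has mark 1.

We call $c$ the *special column* of the certificate, and $a_1\oplus\dots\oplus a_{2k}$ its *value*.

Let $B=\lceil\log k\rceil$. A *history* of length $t\in[k]$ is a sequence $P=(C_1,\dots,C_t)$ of certificates such that each position is fixed by at most $B$ of them. Its indices are called *phases*. A history of length $k$ is *complete*, and its value is the sum modulo 2 of the values of its certificates.

Let $\Sigma=\Pi\times[B]$ be the set of *slots*, and write $p(s)$ for the first component of a slot $s$. Phase $i$ of $P$ *occupies* the slot $(p,j)$ if $C_i$ is the $j$th certificate of $P$ that fixes $p$. Thus no slot is occupied by two phases, and the slots occupied by phase $i$ depend only on $C_1,\dots,C_i$.

**LEMMA 3.1.** *Any two distinct certificates fix some position to opposite bits. If two histories first differ in phase $i$, then there is a slot $s$, occupied by phase $i$ in both, such that their $i$th certificates fix $p(s)$ to opposite bits.*

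PROOF. If the special columns differ, one certificate puts a mark in the special column of the other. If they are equal, the certificates differ inside that column, since its contents determine $\varphi$ and the payloads.

For the second statement, take a position $p$ on which the $i$th certificates disagree. The earlier certificates fix $p$ equally often in the two histories, so phase $i$ occupies the same slot $(p,j)$ in both. □

We define a partial function $f$ on $k$ tables, so its variables are the pairs $(t,p)\in[k]\times\Pi$. An input is in the domain of $f$ if there is a complete history $(C_1,\dots,C_k)$ such that table $t$ agrees with $C_t$ for every $t$. This history is unique by Lemma 3.1, and $f$ returns its value.

**LEMMA 3.2.** *For large $k$, $\mathrm{RS}(f)\ge k^3/240$.*

PROOF. Draw the $k$ tables of an input independently, each as follows. Choose the special column $c$ uniformly. In each column $c'\ne c$, independently, mark one uniformly chosen cell $r(c')$ and choose all symbols uniformly. Choose $\varphi$ uniformly among the polynomials of degree less than $2k$ with $\varphi(2k+c')=r(c')$ for all $c'\ne c$. Give column $c$ the symbols $\varphi(1),\dots,\varphi(2k)$ and no marks. Set all payloads to 0.

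The certificate of one table fixes a given position with probability at most $2/k$. Hence the input lies outside the domain of $f$ with probability at most
$$|\Pi|\binom kB\Big(\frac2k\Big)^B\le|\Pi|\,\frac{2^B}{B!}.$$
This is at most $\frac14$ for large $k$, because $B!$ grows faster than any power of $k$.

Now choose a table and a cell of its special column uniformly, and replace the payload of that cell by a star. If the input was in the domain, the result is sabotaged.

Let $Q=k^3/160$. We show that, without conditioning on the domain, a deterministic algorithm making at most $Q$ queries finds the star with probability at most $\frac14$. Conditioned on the domain, this probability is then at most $\frac13$. Averaging over the coins of a randomized algorithm gives $\mathrm{RS}(f)\ge\frac23Q$, as required.

We may let each query reveal a whole cell, and assume that no cell is queried twice. Until it queries the starred cell, the algorithm behaves as on the unstarred input. Let $\xi_t$ be the fraction of the special column of table $t$ that it queries on the unstarred input. It suffices to show that $\frac1k\sum_t\mathbb E\,\xi_t\le\frac14$.

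Let $Q_0=k^2/20$, and define $\xi'_t$ like $\xi_t$, but counting only the first $Q_0$ queries to table $t$. At most $Q/Q_0=k/8$ tables receive more than $Q_0$ queries. It therefore suffices to prove
$$\mathbb E\,\xi'_t\le\tfrac18\qquad\text{for every }t. \tag{1}$$

Fix $t$ and all the other tables. We obtain an algorithm on a single table, which we stop after $Q_0$ queries. Let $\Pr_c$ be the distribution of this table given that its special column is $c$. Let $\Pr_0$ be the distribution in which *every* column independently has one uniform mark, uniform symbols and zero payloads.

Call a run *$c$-quiet* if it queries at most $k$ cells of column $c$ and none of them is marked. The columns other than $c$ have the same distribution under $\Pr_c$ and $\Pr_0$. Given these columns, any $k$ symbols of column $c$ are uniform and independent under both distributions, because a uniform polynomial of degree less than $2k$ takes independent uniform values at any $2k-1$ points. Under $\Pr_c$, column $c$ has no mark. Hence each $c$-quiet run is at least as likely under $\Pr_c$ as under $\Pr_0$.

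Let $\eta_c$ be the fraction of column $c$ queried if the run is $c$-quiet, and let $\eta_c=1$ otherwise. The function $1-\eta_c$ is nonnegative and vanishes outside the $c$-quiet runs. Therefore
$$\mathbb E_c\,\xi'_t\le\mathbb E_c\,\eta_c\le\mathbb E_0\,\eta_c .$$
Let $Y$ be the number of columns whose mark is found within the first $k$ queries to that column. At most $Q_0/k$ columns receive more than $k$ queries, so
$$\sum_c\eta_c\le\frac{Q_0}{2k}+\frac{Q_0}{k}+Y .$$
Under $\Pr_0$, each of the first $k$ queries to a column finds its mark with conditional probability at most $1/k$. Thus $\mathbb E_0Y\le Q_0/k$, and
$$\frac1k\sum_c\mathbb E_0\,\eta_c\le\frac{5Q_0}{2k^2}=\frac18 .$$
This proves (1). □

## 4. Formulating the Iterated Function as a Parity Game

By Lemma 2.6 we may identify $\Sigma$ with a subset of $[\rho]$ in which $s+s'=2s''$ implies $s=s'=s''$, where $\rho\le k^{2+o(1)}$. Each slot $s$ keeps its position $p(s)$. Put
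$$K=2\rho+k\le k^{2+o(1)}. \tag{2}$$
From now on, constants hidden in asymptotic notation may depend on $k$.

Let $f^L$ be the $L$-fold composition of $f$, where $L\ge1$. We name its sub-formulas by words over $[k]\times\Pi$. The whole formula has the empty name, and the variables have names of length $L$.

The game will be built on a much smaller tree. A *node* is a word over $\Sigma$ of length at most $L$. The empty word $\emptyset$ is the *root*, the words of length $L$ are *leaves*, and the nodes that are not leaves are *internal*. We write $w|j$ for the prefix of $w$ of length $j$. A leaf $w=s_1\cdots s_L$ and a vector $\mathbf t=(t_1,\dots,t_L)\in[k]^L$ name the variable
$$z(w,\mathbf t)=(t_1,p(s_1))\cdots(t_L,p(s_L)).$$

### 4.1. Reading the Input

Each leaf must be able to read any one of $k^L$ variables, and we cannot afford a vertex for each possibility. The leaves will therefore share one circuit.

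Our circuits are acyclic and consist of AND and OR gates of arbitrary fan-in. An empty AND is 1 and an empty OR is 0. There is an input $\mathrm{Ph}(u,t)$ for each node $u\ne\emptyset$ and each $t\in[k]$.

An assignment to the inputs *selects $\mathbf t$ at the leaf $w$* if, for every $j\in[L]$, $\mathrm{Ph}(w|j,t)=1$ exactly when $t=t_j$. Nothing is assumed about the inputs at nodes that are not prefixes of $w$.

**LEMMA 4.1.** *There is a circuit with $O(LK^L)$ gates, $O(L(kK)^L)$ wires, one output for each leaf, and distinct wires $e(w,\mathbf t)$ entering OR gates, with the following property. Let $\alpha:\Sigma^L\times[k]^L\to\{0,1\}$, and delete the wires $e(w,\mathbf t)$ with $\alpha(w,\mathbf t)=0$. Then under every assignment that selects $\mathbf t$ at $w$, the output of $w$ is $\alpha(w,\mathbf t)$.*

*There is also such a circuit in which the wires $e(w,\mathbf t)$ enter AND gates and are deleted when $\alpha(w,\mathbf t)=1$.*

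PROOF. Put $t_0=1$, and let $\mathrm{Ph}(\emptyset,t)$ be the constant 1 for $t=1$ and the constant 0 otherwise. For $w=s_1\cdots s_L$ define two words in $[K]^L$:
$$\mathrm{tail}(w,\mathbf t)=(t_{j-1}+s_j)_{j=1}^L,\qquad \mathrm{head}(w,\mathbf t)=(t_{j-1}+2s_j)_{j=1}^L .$$
For each node $u$, word $g\in[K]^{L-|u|}$ and $t\in[k]$ we introduce OR gates $U(u;g)$ and $W(u;g;t)$. Writing $a\cdot g$ for the word $g$ preceded by the letter $a$, they are defined by
$$
\begin{aligned}
U(us;g)&=\bigvee_{i\in[k]}\mathrm{Ph}(u,i)\wedge U\big(u;(i+s)\cdot g\big),\\
U(\emptyset;g)&=\bigvee_{(w,\mathbf t):\ \mathrm{tail}(w,\mathbf t)=g}W\big(\emptyset;\mathrm{head}(w,\mathbf t);t_L\big),\\
W(u;a\cdot g;t)&=\bigvee_{i\in[k],\,s\in\Sigma:\ i+2s=a}\mathrm{Ph}(u,i)\wedge W(us;g;t),\\
W(w;\emptyset;t)&=\mathrm{Ph}(w,t)\qquad\text{for a leaf }w.
\end{aligned}
$$
The output of $w$ is $U(w;\emptyset)$. The wire $e(w,\mathbf t)$ is the term of $(w,\mathbf t)$ in the second line. Its two ends determine $(w,\mathbf t)$, since $\mathrm{head}-\mathrm{tail}=w$.

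For each length of $u$ there are at most $K^L$ pairs $(u,g)$. Each contributes $O(1)$ gates and wires, apart from the $(k|\Sigma|)^L$ wires $e(w,\mathbf t)$. This gives the size bounds.

Suppose that $\mathbf t$ is selected at $w$. By the first line, the output of $w$ equals $U(\emptyset;\mathrm{tail}(w,\mathbf t))$. By the last two lines, $W(\emptyset;\mathrm{head}(w,\mathbf t);t_L)=1$. It remains to show that every other wire entering $U(\emptyset;\mathrm{tail}(w,\mathbf t))$ carries 0.

Let $(w',\mathbf t')$, with $w'=s'_1\cdots s'_L$, have the same tail, and suppose that its wire carries 1. Let $g_j$ be $\mathrm{head}(w',\mathbf t')$ with its first $j$ letters removed. We show by induction that $W(w|j;g_j;t'_L)=1$. For $j=0$ this is our supposition.

Assume it for $j-1$. Among the values $\mathrm{Ph}(w|(j-1),i)$, only the one with $i=t_{j-1}$ is 1. By the third line there is an $s''\in\Sigma$ with
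$$t_{j-1}+2s''=t'_{j-1}+2s'_j\qquad\text{and}\qquad W\big((w|(j-1))s'';g_j;t'_L\big)=1 .$$
Equality of the tails gives $t_{j-1}+s_j=t'_{j-1}+s'_j$. Subtracting, we get $s_j+s'_j=2s''$. Hence $s''=s'_j=s_j$ and $t'_{j-1}=t_{j-1}$, and the induction continues. At $j=L$ we obtain $\mathrm{Ph}(w,t'_L)=1$, so $t'_L=t_L$. Thus $(w',\mathbf t')=(w,\mathbf t)$.

For the second circuit, exchange AND and OR throughout, including the constants. Then replace each input $\mathrm{Ph}(u,t)$ by $\bigvee_{t'\ne t}\mathrm{Ph}(u,t')$. If the assignment selects $\mathbf t$ at $w$, so do the negations of these disjunctions. By De Morgan's laws, the output of $w$ is then the negation of the output of the first circuit with the same wires deleted. Apply the first part to $1-\alpha$. □

Let $(x,y)$ be an input of $f^L\circ\mathrm{IP}_b$. Take $2b$ copies of the first circuit, with $\alpha(w,\mathbf t)$ ranging over the $b$ bits of $x_{z(w,\mathbf t)}$ and their negations. Take $2b$ copies of the second circuit for $y$ in the same way. All copies share the inputs $\mathrm{Ph}(u,t)$.

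An inner product and its negation can be computed from the bits and their negations with $O(b)$ AND and OR gates. Adding these gates at every leaf gives a circuit $\Gamma$ with outputs $\mathrm{Val}(w,0)$ and $\mathrm{Val}(w,1)$. Whenever $\mathbf t$ is selected at $w$,
$$\mathrm{Val}(w,\beta)=1\iff \mathrm{IP}_b\big(x_{z(w,\mathbf t)},y_{z(w,\mathbf t)}\big)=\beta. \tag{3}$$
The input $x$ only deletes wires entering OR gates, and $y$ only deletes wires entering AND gates.

### 4.2. The Game

Make each OR gate of $\Gamma$ a max vertex and each AND gate a min vertex, with edges from a gate to its inputs. Make each input $\mathrm{Ph}(u,t)$ a max vertex. For each internal node $w$, of length $j$, add max vertices $\mathrm{Val}(w,0)$ and $\mathrm{Val}(w,1)$, and a min vertex $H(w,P)$ for every history $P$. Connect them as follows.

1. $\mathrm{Val}(w,\beta)$ has an edge to $H(w,P)$ for every complete history $P$ of value $\beta$.
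2. $\mathrm{Ph}(ws,t)$ has an edge to $H(w,P)$ for every history $P$ of length $t$ whose phase $t$ occupies $s$.
3. Let $P=(C_1,\dots,C_t)$. For each $i\le t$ and each slot $s$ occupied by phase $i$, there is a path of two edges from $H(w,P)$ to $\mathrm{Val}\big(ws,C_i(p(s))\big)$. Its middle vertex is a new min vertex, of color $2(L-j)+1$ if $i=t$ and of color $2(L-j)$ if $i<t$.

All other vertices so far have color 1. Finally, add a vertex $\top$ of color 1 and a vertex $\bot$ of color 2, each with a loop as its only outgoing edge. We call them the *traps* of players 1 and 0, respectively, and a player wins on reaching his own trap. Give every other max vertex an edge to $\bot$, and every other min vertex an edge to $\top$. The start vertex is $\mathrm{Val}(\emptyset,1)$.

Let $G_L$ be this game with no wires deleted. The number of histories depends only on $k$. Hence $G_L$ has $O(bLK^L)$ vertices, $O(bL(kK)^L)$ edges and at most $2L+1$ colors. The deletions define a sub-game $G_L(S_x,D_y)$, where $S_x$ depends only on $x$ and $D_y$ only on $y$.

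**LEMMA 4.2.** *If $(x,y)$ is in the domain of $f^L\circ\mathrm{IP}_b$, then $\mathrm{win}_{G_L}(S_x,D_y)=(f^L\circ\mathrm{IP}_b)(x,y)$.*

PROOF. Every sub-formula has a value on $(x,y)$. We define the *live* nodes, each of which *represents* a sub-formula. The root is live and represents the whole formula. Suppose that a live internal node $w$ represents $z$, and let $P_w$ be the complete history that agrees with the values of the children of $z$. If phase $t$ of $P_w$ occupies $s$, then $ws$ is live, represents the child $(t,p(s))$ of $z$, and has phase $\mathrm{ph}(ws)=t$. In particular, a live leaf $w$ represents $z(w,\mathbf t)$, where $t_j=\mathrm{ph}(w|j)$.

For a live node $w$, call $\mathrm{Val}(w,\beta)$ a *claim about $w$*. It is true if $\beta$ is the value of the sub-formula that $w$ represents. If $w\ne\emptyset$, also call $\mathrm{Ph}(w,t)$ a claim about $w$, true if $t=\mathrm{ph}(w)$. True claims *favor* player 1 and false claims favor player 0. We prove that each player wins from every claim that favors him, which gives the lemma.

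From such a claim, the favored player can force the play either to his trap or to another claim that favors him, as follows.

**(a)** *From $\mathrm{Val}(w,\beta)$ with $w$ internal, he can reach a claim $\mathrm{Val}(ws',\beta')$.*

If the claim is true, player 1 moves to $H(w,P_w)$. Every path of rule 3 from there ends at a true claim. If the claim is false, player 1 moves to $\bot$ or to some $H(w,P)$ with $P$ complete and $P\ne P_w$. Lemma 3.1 gives a slot $s'$, occupied by the same phase in both histories, on whose position they disagree. Player 0 takes the corresponding path, which ends at a false claim about the live node $ws'$.

**(b)** *From $\mathrm{Ph}(ws,t)$, he can reach a claim $\mathrm{Val}(ws',\beta')$ with $\mathrm{ph}(ws')\le\mathrm{ph}(ws)$. The inequality is strict if the middle vertex passed on the way has a color of his opponent's parity.*

Write $t^*=\mathrm{ph}(ws)$. If $t=t^*$, player 1 chooses the prefix of $P_w$ of length $t^*$. Every path of rule 3 then leads to a true claim about a node of some phase $i\le t^*$. The color is even only if $i<t^*$.

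Suppose that $t\ne t^*$, and that player 1 chooses a history $P$ of length $t$ whose phase $t$ occupies $s$. If $P$ and $P_w$ agreed in their first $\min\{t,t^*\}$ phases, then in one of them both phase $t$ and phase $t^*$ would occupy $s$, which is impossible. So they first differ in a phase $i\le\min\{t,t^*\}$. By Lemma 3.1, player 0 can reach a false claim about a live node of phase $i$. If the color is odd then $i=t$, and since $t\ne t^*$ we get $i<t^*$.

**(c)** *From $\mathrm{Val}(w,\beta)$ with $w$ a leaf, he can reach a claim $\mathrm{Ph}(u,t)$, where $u$ is a nonempty prefix of $w$.*

If the claim is true, assign 1 to the inputs of $\Gamma$ that are true claims about prefixes of $w$, and 0 to all other inputs. By (3), the gate $\mathrm{Val}(w,\beta)$ evaluates to 1. Player 1 can keep the token on gates of value 1. Since $\Gamma$ is acyclic, the token reaches $\top$ or an input of value 1.

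If the claim is false, assign 0 to the inputs that are false claims about prefixes of $w$, and 1 to all other inputs. By (3) the gate evaluates to 0, and player 0 argues symmetrically.

Let the favored player follow (a)–(c) forever, and consider a play that does not reach his trap. Call a passage through a vertex $H(w,\cdot)$ a *visit to $w$*. There are infinitely many visits. Let $j$ be the least length of a node visited infinitely often, and discard an initial part of the play so that no shorter node is visited.

Consider a visit to a node $w$ of length $j$ that leads to a claim about $ws$. Step (a) moves to a child, step (b) moves to a node with the same parent, and step (c) moves to a prefix. Step (c) cannot reach a prefix of length at most $j$, since the next visit would then be to a node shorter than $j$. Hence, until the next visit to a node of length $j$, all claims reached by these steps are about $ws$ or its descendants. That next visit therefore starts at a claim $\mathrm{Ph}(ws,\cdot)$, and it is again a visit to $w$.

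By (b), the phases of the children reached after successive visits to $w$ never increase, so they are eventually constant. From then on, again by (b), the color seen at each visit to $w$ has the parity of the favored player. This color is at least $2(L-j)$, and all other colors seen are smaller. So the favored player wins. □

## 5. The Lower Bound for SSGs, PGs, MPGs and DPGs

PROOF OF THEOREM 1.1. We may assume that $\varepsilon<1$. Put $\delta=\varepsilon/2$. By Lemma 3.2 and (2), we can fix $k$ such that $\mathrm{RS}(f)\ge k^{3-\delta}$ and $K\le k^{2+\delta}$.

Both $n_e/n$ and $n^3/n_e^2$ are at least 1. Let $L$ be the least positive integer with $k^L\ge(n_e/n)^{1-\delta}$, and let $M=\lceil(n^3/n_e^2)^{1-\delta}\rceil$. Then
$$Mk^{2L}=\Theta(n^{1-\delta}),\qquad Mk^{3L}=\Theta(n_e^{1-\delta}),\qquad k^{\delta L}=O(n^{\delta/2}),\qquad L=O(\log n).$$

Let $h=\mathrm{OR}_M\circ f^L$. Placing a single star uniformly among zeros shows that $\mathrm{RS}(\mathrm{OR}_M)\ge M/2$. By Lemma 2.4,
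$$\mathrm R_{2/5}(h)\ge\frac M{10}\,k^{(3-\delta)L}=\Omega\big(n_e^{1-3\delta/2}\big).$$
The function $h$ has at most $M(kK)^L=n^{O(1)}$ variables, so Lemma 2.5 applies with some $b=O(\log n)$. It gives $\mathrm{CC}(h\circ\mathrm{IP}_b)\ge n_e^{1-\varepsilon}$ for large $n$.

Let $G$ consist of $M$ disjoint copies of $G_L$ and a new start vertex. This is a max vertex of color 1, with an edge to the start vertex of each copy. By Lemma 4.2, the parties can turn an input in the domain of $h\circ\mathrm{IP}_b$, without communicating, into a sub-game of $G$ whose winner is the required answer. Hence $\mathrm{CC}(\mathrm{win}_G)\ge n_e^{1-\varepsilon}$.

The game $G$ has $O(\log n)$ colors. Its numbers of vertices and edges are
$$O(bLMK^L)=O(n^{1-\delta/2}\log^2n)=o(n)$$
and
$$O(bLM(kK)^L)=O(n_e^{1-\delta/2}\log^2n)=o(n_e).$$
For large $n$, both $G$ and the three games obtained from it by Lemma 2.3 therefore have at most $n$ vertices and $n_e$ edges. □

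Taking $n_e=\lfloor n^{3/2}\rfloor$ and using Observation 2.2, we get:

**COROLLARY 5.1.** *For every $\varepsilon>0$ and all large $n$ there is a halting SSG $G$ with at most $n$ vertices such that $\mathrm{win}_G$ has partition number, and hence rank, at most $2^{n\log n}$, while $\mathrm{CC}(\mathrm{win}_G)\ge n^{3/2-\varepsilon}$.*

By Lemma 2.3, the same function is the winner function of a PG, an MPG and a DPG. The theorem also limits several kinds of algorithms.

**COROLLARY 5.2.** *For every $\varepsilon>0$ and all large $n$, each of the four classes contains a game $G$ with at most $n$ vertices for which the following worst-case bounds hold. They apply to randomized procedures that know $G$, have unlimited computing power, and err with probability at most $\frac13$ on each sub-game $G(S',D')$.*

1. *A protocol after which each player knows an optimal positional strategy of his own uses at least $n^{3/2-\varepsilon}$ bits.*
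2. *An algorithm that finds the winner by asking questions about $S'$ alone or $D'$ alone, each with an $O(\log n)$-bit answer, asks at least $n^{3/2-\varepsilon}$ questions.*
3. *An algorithm that finds the winner in $r$ passes over an arbitrarily ordered list of the available edges, using $m$ bits of memory, has $rm\ge n^{3/2-\varepsilon}$.*

PROOF. We may assume that $\varepsilon<\frac12$. Theorem 1.1, applied with $\varepsilon/2$, gives a game with $\mathrm{CC}(\mathrm{win}_G)=\Omega(n^{3/2-3\varepsilon/4})$. In the first case the players learn the winner by exchanging their strategies, at an extra cost of $O(n\log n)$ bits. In the second case they both run the algorithm with public coins and announce the answers. In the third case they list $S'$ before $D'$ and send each other the memory contents at most $2r$ times. □

The second statement covers every LP-type algorithm that learns the sub-game only by asking a player for an available edge that violates a given basis. The player may choose this edge by any rule that depends on his own edges and on the earlier answers.

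## 6. Concluding Remarks

In the two-sided formulation of [H], a solution is short and can be verified by each player separately. We have shown that for games with between $n$ and $n^{3/2}$ edges, this saves at most a factor $n^{o(1)}$ in the worst-case communication needed to find it. The result is asymptotic. Our game has a vertex for every history, so $n_0$ grows very quickly as $\varepsilon$ decreases.

The main open problem concerns dense games, whose complexity lies between $n^{3/2-o(1)}$ and $O(n^2)$. The exponent $\frac32$ arises because $f$ has sabotage complexity about $k^3$ and about $k^2$ slots. We do not know whether a better ratio is possible. It would also be interesting to determine the complexity of PGs with a fixed number of colors, since our construction uses two new colors at each level of the recursion.
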